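# On the best polynomial-time bounds for $\ell_p$-norm maximization over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of the $\ell_p$ norm of $k$ of the variables over a polytope given by linear inequalities, and ask for the smallest power of $k$ within which, up to logarithmic factors, the optimal value can be bounded in polynomial time. Assuming that 3-SAT with $N$ variables has no randomized algorithm with running time $2^{O(N^{2/3})}$, we prove that the best exponent is exactly $1/p-2/p^3$ for every fixed rational $p\ge 2$. It is attained with a surrogate dual which aggregates products of constraints. Under the same assumption, the best exponent for nonnegative variables is $1/p-1/p^2$ for every fixed rational $p\ge1$, and it is attained by combining the concavity cut bound with the ranges of the variables. For variables of arbitrary sign and $1\le p<2$ we only show that the exponent lies between $1/(p+2)$ and $1/(2p)$.

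KEYWORDS: convex maximization, concavity cut, surrogate dual, norm maximization, hardness of approximation.

## 1 Introduction

A bound for a nonconvex problem can be compared with another bound, or with all bounds that are efficiently computable. Locatelli and Schoen [10] made a comparison of the first kind for convex maximization. They showed that the surrogate dual is at least as strong as the bound given by Tuy's concavity cut [17], and that the two coincide when all $\gamma$-extensions are finite. Here we make a comparison of the second kind for the problem

$$V=\max\{\|z(x)\|_p\ :\ x\in P\},\qquad P=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $z(x)=(x_1,\dots,x_k)$ collects the nonlinear variables, $P$ is a nonempty polytope given by $m$ rational inequalities $a_i^Tx\le b_i$, and $p\ge1$ is a fixed rational number. The norm of any affine map into $\mathbb R^k$ can be written in this way by adding $k$ variables. We call an instance *nonnegative* if, as in [10], $b\ge0$ and the constraints include $x\ge0$.

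Let $L$ be the input length. We say that an exponent $a\ge0$ is *attainable* if there are a constant $c$ and a randomized polynomial-time algorithm which, on every instance, returns with probability at least $2/3$ a number $U$ such that

$$V\le U\le c\,k^{a}(\log L)^{c}\,V .$$

Let $\alpha(p)$ be the infimum of the attainable exponents, and let $\alpha_+(p)$ be the same infimum for nonnegative instances.

Norm maximization is NP-hard already over parallelotopes [2], and it is W[1]-hard with respect to the dimension for integer $p\ge2$ [9]. Constant ratios are excluded in [3], and almost polynomial ones are excluded for quadratic programming in [1], under standard complexity assumptions. These results do not give $\alpha(p)>0$. In the other direction, Brieden et al. [4] attain the exponent $\min\{1/2,1/p\}$ with algorithms that access the feasible set only through an oracle. Their lower bounds concern that model and do not apply to an explicit system of inequalities.

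Our lower bounds rest on the following assumption.

**(H)** *No randomized algorithm with bounded error decides 3-SAT with $N$ variables in time $2^{O(N^{2/3})}$.*

This follows from the randomized form of the satisfiability hypothesis of Stearns and Hunt [16], which excludes every exponent smaller than $1$ in place of $2/3$. Under (H) we prove the following.

| Instances | Range of $p$ | Best exponent |
|---|---|---|
| general | $p\ge2$ | $\alpha(p)=1/p-2/p^3$ |
| nonnegative | $p\ge1$ | $\alpha_+(p)=1/p-1/p^2$ |
| general | $1\le p<2$ | $1/(p+2)\le\alpha(p)\le 1/(2p)$ |

The upper bounds are deterministic and do not need (H). The first line is the main result. Since $p=\infty$ is solved by linear programming, one might expect the problem to become easier as $p$ grows. Instead, the exponent equals $1/4$ at $p=2$, increases up to $p=\sqrt6$, and returns to $1/4$ only at $p=1+\sqrt5$. Together with the third line, this shows that the Euclidean norm is a strict local minimum of the exponent.

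The second line also holds for instances with $k=n$. In the other two lines the hard instances have many linear variables, and we claim no lower bound for $k=n$.

Section 2 treats the concavity cut bound and Section 3 a surrogate dual with products of constraints. Section 4 associates a polytope with a Boolean formula. Section 5 uses this polytope to prove the lower bounds.

## 2 Concavity cuts and ranges of the variables

Consider a nonnegative instance. The $\gamma$-extension on the $j$-th axis is $\gamma e_j$ for $j\le k$, and it is infinite for $j>k$. Hence the concavity cut certifies $V\le\gamma$ exactly when $\gamma$ is at least

$$S_1=\max_{x\in P}\ \sum_{j\le k}x_j .$$

By [10, Theorem 4], where all the numbers $\delta_{ij}$ vanish in our case, $S_1$ is also the value of the surrogate dual. On the unit cube $S_1/V=k^{1-1/p}$. The ratio improves if we also use

$$\omega=\max_{j\le k}\ \max_{x\in P}|x_j|,$$

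which is computed by $2k$ linear programs and satisfies $\omega\le V\le k\omega$ for every instance.

**Theorem 1** *For $p\ge1$ and every nonnegative instance,*
$$V\le\omega^{1-1/p}S_1^{1/p}\le k^{1/p-1/p^2}\,V .$$

*Proof.* The first inequality follows from $\|z\|_p^p\le\|z\|_\infty^{p-1}\|z\|_1$. The second follows from $\omega\le V$ and $S_1\le k^{1-1/p}V$. □

## 3 A surrogate dual with products of constraints

Let $\sigma_i(x)=b_i-a_i^Tx$. We denote by $\mathcal R$ the set of pairs $(x,X)$ such that $x\in P$, the matrix $\Gamma=X-xx^T$ is positive semidefinite, and

$$\sigma_i(x)\sigma_l(x)+a_i^T\Gamma a_l\ge0,\qquad i,l=1,\dots,m.\tag{2}$$

Constraints (2) are linear in $(x,X)$, and $(x,xx^T)\in\mathcal R$ for every $x\in P$. This is the standard semidefinite relaxation with linearized products [11, 15]; its relation with cuts for convex quadratic maximization is studied in [13]. We set

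$$S_2=\max_{(x,X)\in\mathcal R}\ \sum_{j\le k}X_{jj}.$$

When $P$ has interior points, the S-lemma and semidefinite duality identify $S_2$ with a surrogate dual for the objective $\|z\|_2^2$. Its single constraint is a nonnegative combination of the inequalities $\sigma_i\ge0$ and $\sigma_i\sigma_l\ge0$. We will only use the definition through $\mathcal R$.

The proof of the next lemma combines two familiar devices. One is conditioning on a constraint, as in [11]. The other is rounding with random signs, as in [12], here applied to a sparse random set of coordinates. Let

$$\eta=p+\ln(2em),\qquad \rho=\min\{1,k^{2/p-1}\}.$$

**Lemma 1** *Every $(x,X)\in\mathcal R$ satisfies $\ \rho\sum_{j\le k}\Gamma_{jj}^{\,p}\le(2\eta V^2)^p$.*

*Proof.* Write $\sigma_i=\sigma_i(x)$. If $\sigma_i=0$, then by (2) the vector $-\Gamma a_i$ is a recession direction of $P$, so $\Gamma a_i=0$. If $\sigma_i>0$, then (2) says that $x^i=x-\Gamma a_i/\sigma_i$ belongs to $P$. In this case $u^i=z(x)-z(x^i)$ satisfies $\|u^i\|_p\le2V$, and therefore

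$$\|u^i\|_\infty\le2V,\qquad \rho\|u^i\|_2^2\le4V^2.\tag{3}$$

Let $g_1,\dots,g_k$ be independent, equal to $1$ and to $-1$ with probability $\rho/2$ each, and to $0$ otherwise. Put $g_j=0$ for $j>k$, and let

$$\tau=\max_{i:\ \sigma_i>0}|z(g)^Tu^i|,$$

where an empty maximum is $0$. Then $|a_i^T\Gamma g|\le\tau\sigma_i$ for all $i$. If $\tau>0$, both points $x\pm\Gamma g/\tau$ belong to $P$. If $\tau=0$, then $\Gamma g=0$. In either case

$$\|z(\Gamma g)\|_p\le V\tau.\tag{4}$$

The conditional expectation of $(\Gamma g)_j$ given $g_j$ is $\Gamma_{jj}g_j$. Hence Jensen's inequality gives

$$\mathbb E\|z(\Gamma g)\|_p^p\ge\rho\sum_{j\le k}\Gamma_{jj}^{\,p}.$$

It remains to show that $\mathbb E\tau^p\le(2\eta V)^p$. This is clear if $V=0$. Otherwise, by (3) and the inequality $\cosh t\le1+t^2$ for $|t|\le1$,

$$\mathbb E\exp\Big(\pm\frac{z(g)^Tu^i}{2V}\Big)\le\prod_{j\le k}\Big(1+\rho\,\frac{(u^i_j)^2}{4V^2}\Big)\le e .$$

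Thus $\tau/(2V)$ exceeds $\ln(2em)+t$ with probability at most $e^{-t}$. A standard exponential variable has $L_p$ norm at most $p$, and the claim follows. □

**Theorem 2** *For $p\ge2$ and every instance,*
$$V\le\omega^{1-2/p}S_2^{1/p}\le(3\eta)^{1/p}\,k^{1/p-2/p^3}\,V .$$
*For $1\le p\le2$ and every instance,*
$$V\le\Big(\max_{(x,X)\in\mathcal R}\sum_{j\le k}X_{jj}^{p/2}\Big)^{1/p}\le\big(1+\sqrt{2\eta}\big)\,k^{1/(2p)}\,V .$$

*Proof.* The inequalities on the left follow from $(x,xx^T)\in\mathcal R$ and, for $p\ge2$, from $\|z\|_p^p\le\|z\|_\infty^{p-2}\|z\|_2^2$.

Let $(x,X)\in\mathcal R$. For $p\ge2$, Hölder's inequality and Lemma 1 give

$$\sum_{j\le k}X_{jj}=\|z(x)\|_2^2+\sum_{j\le k}\Gamma_{jj}\le k^{1-2/p}V^2+k^{1-1/p}\rho^{-1/p}\,2\eta V^2\le3\eta\,k^{1-2/p^2}V^2,$$

and we conclude with $\omega\le V$. For $p\le2$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\sum_{j\le k}X_{jj}^{p/2}\le\sum_{j\le k}|x_j|^p+\sum_{j\le k}\Gamma_{jj}^{p/2}\le V^p+\sqrt k\,(2\eta)^{p/2}V^p .\qquad\square$$

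Both bounds can be computed within a factor $2$ in polynomial time by the ellipsoid method [7]. Indeed, by the first step in the proof of Lemma 1 we may work in the affine hull of $P$. There $\mathcal R$ contains a ball of radius $2^{-\mathrm{poly}(L)}$, because it contains the lifts of the vertices and edge midpoints of a full-dimensional simplex in $P$. Moreover, (2) and Farkas' lemma give $X_{jj}\le\max_{y\in P}y_j^2$. Finally, $V$ is either zero, which is detected by $\omega$, or at least $2^{-\mathrm{poly}(L)}$.

This proves all the upper bounds in the table.

## 4 The polytope of a formula

Let $\Phi$ be a 3-CNF formula. After adding dummy variables it has $N=q^3$ variables, which we divide into $q$ blocks of equal size. An assignment to one block is an element of $W=\{0,1\}^{q^2}$.

The construction has two integer parameters $s$ and $J$, subject to

$$q\le s\le\kappa q,\qquad 2^q\le J\le2^{\kappa q}$$

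for a constant $\kappa$. Throughout, $q$ is sufficiently large, and the constants in $O(\cdot)$ may depend on $\kappa$. We put

$$C=2^s,\qquad M=4s+2\lceil\log_2J\rceil+2,\qquad\lambda=2^{4q},\qquad\Lambda=2^{5q}.$$

It will be important that $\Lambda$ does not depend on $s$ and $J$.

For each $w\in W$ we choose, independently and uniformly, a matrix $H(w)\in\mathbb F_2^{M\times s}$. For $c\in\mathbb F_2^s$ we define the hash function $h_c(w)=H(w)c$. The next two lemmas are versions of the known properties of lossless expanders and of their relation with list recovery (see [8]). We prove them because we need $h_c(w)$ to be linear in $c$.

**Lemma 2** *With probability $1-o(1)$, every $Z\subseteq W$ with $|Z|\le2CJ$ satisfies*
$$\sum_{c}\big(|Z|-|h_c(Z)|\big)\le\lambda|Z|.\tag{5}$$

*Proof.* Let $Z$ be a minimal set violating (5), and let $t=|Z|$. Deleting $w$ from $Z$ lowers the left-hand side by the number of $c$ such that $h_c(w)\in h_c(Z\setminus\{w\})$. By minimality this number exceeds $2^{4q}$, so these vectors $c$ include $4q$ linearly independent ones. Choosing a partner $w'$ for each of them gives $4qt$ triples $(w,c,w')$ with $w'\ne w$ and $h_c(w)=h_c(w')$. In a given ordering of $Z$ or in its reverse, $2qt$ of these triples have $w'$ before $w$.

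Now fix an ordered set of size $t$ and a list of $2qt$ triples in which $w'$ precedes $w$ and the vectors attached to the same $w$ are linearly independent. Revealing the matrices $H(w)$ in order shows that all the equations hold with probability $2^{-2qtM}$. There are at most $2^{q^2t}(t^2C)^{2qt}$ choices of the ordered set and the list. Since $t^2C\,2^{-M}\le1/C\le2^{-q}$, the probability of a violation is at most $\sum_{t\ge1}2^{-q^2t}=o(1)$. □

**Lemma 3** *Assume the conclusion of Lemma 2. Let $\mu$ be a nonnegative measure on $W$ of mass at most $1$, and let $\mathcal L_c\subseteq\mathbb F_2^M$ satisfy $|\mathcal L_c|\le J$ for all $c$. Then there are maps $d_c:\mathbb F_2^M\to W$ such that*
$$\sum_c\mu\{w:\ h_c(w)\in\mathcal L_c,\ d_c(h_c(w))\ne w\}\le\lambda .$$

*Proof.* Let $Z$ be the set of $w$ such that $h_c(w)\in\mathcal L_c$ for at least $\lambda+1$ vectors $c$. A subset $Z'\subseteq Z$ of size $CJ+1$ would satisfy

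$$\sum_c|h_c(Z')|\le CJ+(C-\lambda-1)|Z'|<(C-\lambda)|Z'|,$$

contrary to (5). Hence $|Z|\le CJ$. Whatever the maps $d_c$, the elements outside $Z$ contribute at most $\lambda\mu(W\setminus Z)$ to the sum.

List $Z$ as $w_1,w_2,\dots$ by nonincreasing measure. Let $d_c(v)$ be the first element of the list whose image under $h_c$ is $v$, and let it be arbitrary if there is none. Let $n_i$ be the number of $c$ with $d_c(h_c(w_i))\ne w_i$. Then $n_1+\dots+n_l$ is the left-hand side of (5) for $\{w_1,\dots,w_l\}$, so it is at most $\lambda l$. Summation by parts gives $\sum_in_i\mu(w_i)\le\lambda\mu(Z)$. □

### The constraints

Let $R=(\mathbb F_2^M)^q$. An element $r=(r_1,\dots,r_q)$ is meant to list the hash values of all the blocks. In the style of [1, 15], the variables of our polytope $\Pi$ are the values of the following nonnegative measures:

- $\mu^i$ on $W$, for each block $i$;
- $\mu_c$ on $R$, for each $c\in\mathbb F_2^s$;
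- $\mu_c^i$ on $R\times W$, for each $c$ and $i$;
- $\mu_c^I$ on $R\times W^I$, for each $c$ and each set $I$ of three blocks.

The constraints are as follows.

1. For $i\in I$, the marginal of $\mu_c^I$ on $(r,w^i)$ is $\mu_c^i$.
2. The two marginals of $\mu_c^i$ are $\mu_c$ and $\mu^i$.
3. $\mu_c^i(r,w)=0$ unless $r_i=h_c(w)$.
4. $\mu_c^I$ vanishes on the assignments which violate a clause whose variables all lie in the blocks of $I$.
5. The common total mass of these measures, called the *mass* of the point, is at most $1$.

All constraints except the last one are homogeneous, and the whole system has size $2^{O(q^2)}$.

Given a point of $\Pi$, we call $r$ *heavy* for $c$ if $\mu_c(r)>1/J$, and *light* otherwise. Let $\beta_c$ be the $\mu_c$-measure of the heavy elements. Finally, we choose $\psi_1,\dots,\psi_J\in R$ independently and uniformly, put $\Psi_{jr}=(-1)^{\psi_j\cdot r}$, and define the linear functions

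$$F_{cj}=\sum_{r\in R}\Psi_{jr}\,\mu_c(r).$$

We will use the restricted isometry theorem of Rudelson and Vershynin [14], in the form of [6, Theorem 12.31]. For the characters of $R$ it gives an absolute constant $c_0$ such that, if $J\ge c_0\,\ell\ln^4|R|$, then with probability at least $1-|R|^{-\ln^3|R|}$

$$\|\Psi y\|_2^2\le2J\|y\|_2^2\quad\text{for all $y$ with at most $\ell$ nonzero entries.}\tag{6}$$

The use of this theorem for random linear codes goes back to [5].

**Proposition 1**

*(i) If $\Phi$ is satisfiable, then $\Pi$ has a point of mass $1$ at which every $\mu_c$ is a point mass and $F_{cj}=(-1)^{c\cdot y_j}$ for some $y_1,\dots,y_J\in\mathbb F_2^s$.*

*(ii) If $\Phi$ is not satisfiable, then with probability $1-o(1)$ every point of $\Pi$ admits a decomposition $F=F'+F''$ with*
$$\sum_c\beta_c\le\Lambda,\qquad|F'_{cj}|\le\beta_c\ \ \forall\,c,j,\qquad\sum_j(F''_{cj})^2\le\Lambda\ \ \forall\,c.\tag{7}$$

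*Proof.* (i) Take the point masses determined by a satisfying assignment $(w^1,\dots,w^q)$ and by $r(c)=(h_c(w^1),\dots,h_c(w^q))$. For each $j$, the map $c\mapsto\psi_j\cdot r(c)$ is a linear form.

(ii) Let $\ell=\lfloor J/2^q\rfloor$. Since $\ln|R|=O(q^2)$, with probability $1-o(1)$ both (6) and the conclusion of Lemma 2 hold. Fix a point of $\Pi$. For each block $i$ we apply Lemma 3 to $\mu^i$ and to the lists

$$\mathcal L_c^i=\{r_i:\ r\text{ is heavy for }c\},$$

which have at most $J$ elements. Let $d_c^i$ be the resulting maps.

Let $r$ be heavy for $c$. The assignment $(d_c^i(r_i))_{i\le q}$ violates a clause, whose variables lie in a set $I$ of three blocks. By constraint 4, every point of the support of $\mu_c^I$ with first component $r$ differs from this assignment in some block of $I$. By constraints 1 and 2,

$$\mu_c(r)\le\sum_{i\le q}\ \sum_{w\ne d_c^i(r_i)}\mu_c^i(r,w).$$

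Summing over the heavy $r$ and using constraints 2 and 3, we get

$$\beta_c\le\sum_{i\le q}\mu^i\{w:\ h_c(w)\in\mathcal L_c^i,\ d_c^i(h_c(w))\ne w\}.$$

Hence $\sum_c\beta_c\le q\lambda\le\Lambda$.

Let $F'$ and $F''$ be the contributions of the heavy and of the light elements. Clearly $|F'_{cj}|\le\beta_c$. The light part of $\mu_c$ lies in the polytope $\{y:\ 0\le y\le1/\ell,\ \sum_ry_r\le1\}$. Each vertex of this polytope has at most $\ell$ nonzero entries, all equal to $1/\ell$. By (6) and convexity,

$$\sum_j(F''_{cj})^2\le2J/\ell\le2^{q+2}\le\Lambda.\qquad\square$$

## 5 The optimality of the two bounds

The proofs below all end with the same argument. Suppose that, for every $\varepsilon>0$ and large $q$, we can build in randomized time $2^{O(q^2)}$ an instance with $k\ge2^q$ and two thresholds $V_1\ge k^{a_0-\varepsilon}V_0>0$ such that

- $V\ge V_1$ if $\Phi$ is satisfiable;
- $V\le V_0$ with probability $1-o(1)$ otherwise.

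Then, under (H), no exponent $a<a_0$ is attainable. Indeed, take $\varepsilon<a_0-a$. Since $\log L=O(q^2)=k^{o(1)}$, a bound with exponent $a$ would distinguish the two cases in time $2^{O(q^2)}=2^{O(N^{2/3})}$.

In what follows $T$ is a large integer which depends only on $p$ and $\varepsilon$.

**Theorem 3** *Under (H), $\alpha(p)=1/p-2/p^3$ for every rational $p\ge2$.*

*Proof.* The upper bound is Theorem 2. For the lower bound put

$$Q=2^{Tq},\qquad G=4^{\lfloor(p-2)Tq/2\rfloor},\qquad C=QG,\qquad J=\lfloor Q^{p^2/2-1}\rfloor,$$

so that $Q^{p-2}/4\le G\le Q^{p-2}$. We split the vectors of $\mathbb F_2^s$ as $c=(c_1,c_2)$ and $v=(v_1,v_2)$, where the first part has $\log_2Q$ coordinates and the second has $\log_2G$.

The latter number is even. Writing $v_2=(v_2',v_2'')$ with halves of equal length, let $\chi(v_2)=(-1)^{v_2'\cdot v_2''}$ be the standard bent function, with $\chi=1$ if $G=1$. Summing first over $v_2'$ shows that

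$$\Big|\sum_{v_2}\chi(v_2)(-1)^{c_2\cdot v_2}\Big|=\sqrt G\qquad\forall\,c_2.\tag{8}$$

We add to $\Pi$ the linear inequalities

$$\nu_j(v):=\frac1C\sum_cF_{cj}(-1)^{c\cdot v}\ge0\qquad\forall\,j,v,\tag{9}$$

and the $k=JQ$ nonlinear variables

$$z_{j,v_1}=\sum_{v_2}\chi(v_2)\,\nu_j(v_1,v_2).$$

If $\Phi$ is satisfiable, then at the point of Proposition 1(i) each $\nu_j$ is the indicator of $y_j$. So (9) holds, and $z$ has exactly $J$ nonzero entries, all equal to $\pm1$. Hence $V\ge J^{1/p}$.

Now let $\Phi$ be unsatisfiable, assume (7), and fix a feasible point. By (9),

$$|z_{j,v_1}|\le t_{j,v_1}:=\sum_{v_2}\nu_j(v_1,v_2)=\frac1Q\sum_{c_1}F_{(c_1,0),j}\,(-1)^{c_1\cdot v_1}.\tag{10}$$

The vectors $\nu$, $z$ and $t$ are linear in $F$. We mark their parts coming from $F'$ and $F''$ with one and two primes. From (7), (8) and (10),

$$\|z'\|_\infty\le\frac{\Lambda\sqrt G}{C}=\frac{\Lambda}{Q\sqrt G},\qquad\|t'\|_\infty\le\frac\Lambda Q .$$

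From (7) and Parseval's identity,

$$\|\nu''\|_2^2=\frac1C\sum_{c,j}(F''_{cj})^2\le\Lambda,\qquad\|t''\|_2^2=\frac1Q\sum_{c_1,j}(F''_{(c_1,0),j})^2\le\Lambda .$$

The Cauchy–Schwarz inequality then gives $\|z''\|_2^2\le G\Lambda$.

Since $k\le Q^{p^2/2}$ and $Q\sqrt G\ge Q^{p/2}/2$, we have $\|z'\|_p\le k^{1/p}\|z'\|_\infty\le2\Lambda$.

For $z''$ the Euclidean estimate alone is too weak, and we use (10). In each coordinate,

$$|z''|\le|z|+|z'|\le2\Lambda/Q+|t''|.$$

Hence each coordinate satisfies $|z''|\le4\Lambda/Q$ or $|z''|\le2|t''|$. As $p\ge2$ and $G\le Q^{p-2}$,

$$\|z''\|_p^p\le\Big(\frac{4\Lambda}Q\Big)^{p-2}\|z''\|_2^2+2^p\|t''\|_2^p\le4^{p-2}\Lambda^{p-1}+2^p\Lambda^{p/2}\le(4\Lambda)^p .$$

Therefore $V\le6\Lambda$.

Finally, $k\ge Q^{p^2/2}/2$ gives $J=k/Q\ge k^{1-2/p^2}/2$, while $\Lambda=Q^{5/T}\le k^{5/T}$. The ratio of the two thresholds is thus at least $k^{1/p-2/p^3-5/T}/12$, and it suffices to take $T>5/\varepsilon$. □

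### The case of nonnegative variables

We need one more property of random hashing. For a positive integer $D$ we write $[D]=\{1,\dots,D\}$.

**Lemma 4** *Let $p>1$, and let $D,B\le2^{O(q)}$ satisfy $B^{p-1}\ge D$. Choose independent uniformly random functions $\varphi_1,\dots,\varphi_D:R\to[B]$. With probability $1-o(1)$, for every nonnegative measure $\xi$ on $R$ whose atoms are at most $1/J$, the vector with entries $y_{ia}=\xi\{r:\varphi_i(r)=a\}$ satisfies*
$$\|y\|_p\le\Lambda\,\xi(R)+DB/J .$$

*Proof.* For a set $E\subseteq[D]\times[B]$ of size $t$, let $n_E(r)$ be the number of $i$ with $(i,\varphi_i(r))\in E$. This is a sum of independent indicators with mean $t/B$, so $\mathbb E\,2^{n_E(r)}\le2^{2t/B}$. Call $r$ *exceptional* for $E$ if $n_E(r)\ge2t/B+2^q$. This happens with probability at most $2^{-2^q}$, independently for different $r$. The probability that some nonempty $E$ has $|E|$ or more exceptional elements is therefore at most

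$$\sum_{t\ge1}\big(DB|R|\,2^{-2^q}\big)^t=o(1).$$

Outside this event, let $E$ index the $t$ largest entries of $y$. Their sum is

$$\sum_r\xi(r)n_E(r)\le\xi(R)(2t/B+2^q)+tD/J.$$

Hence the $t$-th largest entry is at most $\xi(R)(2/B+2^q/t)+D/J$. Since $(DB)^{1/p}\le B$ and $\sum_tt^{-p}<\infty$, the triangle inequality gives $\|y\|_p\le O(2^q)\,\xi(R)+DB/J$. □

**Theorem 4** *Under (H), $\alpha_+(p)=1/p-1/p^2$ for every rational $p\ge1$. The same is true if only instances with $k=n$ are considered.*

*Proof.* The upper bound is Theorem 1, which also settles $p=1$. Let $p>1$ and $a_0=1/p-1/p^2$. Put $D=2^{Tq}$, let $B$ be the least power of two with $B^{p-1}\ge D$, and take $C=D^T$ and $J=(DB)^T$. Assign distinct vectors $c(v)\in\mathbb F_2^s$ to the words $v$ over $[D]$ of length less than $T$.

We add to $\Pi$ nonnegative variables $Y_l(v,o)$, for $0\le l\le T$, $v\in[D]^l$ and $o\in[B]^l$, with $Y_0$ equal to the mass. For $l<T$ we also add nonnegative measures $\xi_{v,o}$ on $R$, subject to

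$$\sum_o\xi_{v,o}=\mu_{c(v)},\qquad\xi_{v,o}(R)=Y_l(v,o),\qquad Y_{l+1}(vi,oa)=\xi_{v,o}\{r:\varphi_i(r)=a\}.$$

Let $z=Y_T$, so that $k=(DB)^T$. This is a nonnegative instance, and its only inhomogeneous constraint is the bound on the mass.

If $\Phi$ is satisfiable, take the point of Proposition 1(i) and set, recursively, $\xi_{v,o}=Y_l(v,o)\mu_{c(v)}$. For each $v$, one entry $Y_l(v,o)$ equals $1$ and the others vanish. Hence $V\ge V_1:=D^{T/p}$.

If $\Phi$ is unsatisfiable, assume (7) and the conclusion of Lemma 4. Split each $\xi_{v,o}$ into its parts on the elements which are light and heavy for $c(v)$, and split $Y_{l+1}$ accordingly. By Lemma 4, the light part of $Y_{l+1}$ has norm at most

$$\Lambda\|Y_l\|_p+(DB)^{l+1}/J\le\Lambda\|Y_l\|_p+1 .$$

In the heavy part, the entries with a given last letter $i\in[D]$ add up to $\sum_v\beta_{c(v)}\le\Lambda$, so this part has norm at most $D^{1/p}\Lambda$. By induction $\|Y_l\|_p\le(3\Lambda)^lD^{1/p}$, and therefore $V\le V_0:=D^{6+1/p}$. Since $k\le2^TD^{Tp/(p-1)}$, for large $T$ we have $V_1/V_0\ge k^{a_0-\varepsilon}$. This proves the first claim.

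For the second claim we use a product construction. Let $n_0=2^{O(q^2)}$ be the number of variables of the instance above, and choose an integer $h=O(q)$ with $n_0\le k^{\varepsilon h}$. Take a copy $x^u$ of the instance for each word $u$ over $[k]$ of length less than $h$, and require the mass of $x^{uj}$ to equal $z_j(x^u)$. The new instance has size $2^{O(q^2)}$ and $n\le k^{(1+\varepsilon)h}$ variables, all lying in $[0,1]$.

Consider the $k^h$ variables $z_j(x^u)$ with $u$ of length $h-1$. By homogeneity, their norm can be made at least $V_1^h$ in the satisfiable case, and it is at most $V_0^h$ in the other case. Replace every other variable $y$ by the new variable $y/n$, so that together they contribute at most $1$ to the norm. For the objective $\|x\|_p$ the thresholds are then $V_1^h$ and $2V_0^h$, whose ratio is at least $n^{a_0-2\varepsilon}/2$ when $\varepsilon<a_0/2$. □

### The case $1\le p<2$

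For variables of arbitrary sign, the two estimates do not meet in this range.

**Theorem 5** *Under (H), $1/(p+2)\le\alpha(p)\le1/(2p)$ for every rational $p$ with $1\le p<2$.*

*Proof.* The upper bound is Theorem 2. Take $C=2^{Tq}$, $J=\lceil C^{2/p}\rceil$ and $z=F$, so that $k=CJ$. If $\Phi$ is satisfiable, then $V\ge(CJ)^{1/p}$. Otherwise (7) and Hölder's inequality give

$$\|F'\|_p\le J^{1/p}\Lambda,\qquad\|F''\|_p^p\le CJ^{1-p/2}\Lambda^{p/2}\le J\Lambda^{p/2}.$$

Hence $V\le2\Lambda J^{1/p}$. The ratio of the thresholds is $C^{1/p}/(2\Lambda)\ge k^{1/(p+2)-5/T}/4$. □

## Conclusions

Under (H), surrogate duality together with the ranges of the variables gives the best exponent that any polynomial-time bound can have for problem (1), in two cases. For nonnegative instances and $p\ge1$, the ordinary surrogate dual, which here coincides with the concavity cut bound, is enough, and the exponent is $1/p-1/p^2$. For general instances and $p\ge2$, aggregating products of constraints is enough, and the exponent is $1/p-2/p^3$.

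Three questions are left open for variables of arbitrary sign: the exact exponent when $p<2$, the exponent when $k=n$, and whether (H) can be replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in Theorem 3.
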